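\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\dx}[1]{\,\mathrm{d}#1}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bgm}{\beta_{\mathrm{GM}}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Posterior concentration on the geometric mean slope in the unidentified bivariate linear relationship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bivariate normal data do not identify the slope of a linear relationship whose error variances are unknown. I ask what a Bayesian analysis concludes from such data, with nonzero correlation, if it assumes independent normal errors but does not assume normal true values. The prior is invariant under changes of location and scale, and it gives the two signal-to-noise ratios a fixed, regular density, independently of the standardized true values. For every exchangeable prior on the standardized true values, the only point at which the posterior distribution can concentrate is the geometric mean of the two least squares slopes. It does concentrate there under Dirichlet process priors whose base measure is supported throughout an interval, and under the logistic Brownian motion prior. With these priors, the coverage of posterior intervals tends to zero unless the ratio of the error standard deviations equals the absolute slope. A prior atom at the normal model prevents the collapse.
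\end{abstract}

\section{Introduction}

When two linearly related quantities are both observed with error, the data may not determine the slope. If the true values and errors are normal and the error variances are unknown, even an infinite sample only places the slope between the two ordinary least squares (OLS) values \citep{frisch,reiersol}. Investigators in allometry and elsewhere often report the geometric mean of these values, also called the reduced or standardized major axis \citep{warton}. The case for it is axiomatic. \citet{samuelson} characterized it by scale invariance, interchange invariance and dependence on second moments alone. Likelihood gives it little support: with the true values as parameters, it is a saddle point \citep{solari}.

Bayesian solutions of the normal problem preserve the ambiguity. \citet{lindley} found that the posterior distribution does not shrink to a point, and \citet{leonard} constructed a scale and interchange invariant posterior density that stays spread over the OLS interval. Both articles draw attention to a difficulty. With normal errors, every nonnormal distribution of true values identifies the slope, so the conclusion hinges on an assumption that investigators can seldom defend.

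The natural response is to leave that distribution unspecified. When it is nonnormal, the slope can then be estimated consistently and efficiently under regularity conditions \citep{kiefer,bickel}, and \citet{franssen} prove a Bernstein--von Mises theorem for the slope under Dirichlet process priors. One might hope that such a posterior finds the slope when it is identified and falls back on the OLS interval when it is not. Finite-dimensional theory encourages the hope, since there the posterior typically settles on a conditional prior over the identified set \citep{poirier,moon}.

This article shows that the hope fails and determines where the posterior goes. The data are bivariate normal, and the analyses are the location and scale invariant ones of Section~\ref{problem}. Theorem~\ref{universal} states that, whatever exchangeable prior is placed on the standardized true values, a posterior that concentrates must concentrate on the geometric mean slope. This is a Bayesian counterpart of Samuelson's characterization in which neither interchange invariance nor dependence on second moments is assumed. Theorem~\ref{criterion} reduces the question of whether the posterior concentrates to a univariate criterion. Theorem~\ref{collapse} verifies the criterion for nonparametric priors that approximate normal shapes and change little under small exponential tilts. These priors support the distribution of the data, yet they become certain of a slope that the data do not identify.

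Related phenomena are known. \citet{diaconis} showed that a Dirichlet prior can make the posterior of an identified location parameter inconsistent. \citet{florens} showed that a nonparametric prior can identify its own hyperparameters, almost surely with respect to that prior. The present results concern a structural parameter under a fixed sampling distribution, and the limit is the same for all the priors considered.

\section{Formulation of the problem}\label{problem}

The data are $n$ independent pairs $(y_{1i},y_{2i})$ from a bivariate normal distribution with covariance matrix $\Sigma$ and correlation $\rho$, where $0<\abs{\rho}<1$. Following \citet{leonard}, I write $\nu=n-1$, $S$ for the sample covariance matrix, $r$ for the sample correlation and $l=(S_{22}/S_{11})^{1/2}$. The geometric mean estimate $\sign(r)\,l$ converges to
\[
\bgm=\sign(\rho)\,(\Sigma_{22}/\Sigma_{11})^{1/2}.
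\]

The analyst's model is
\begin{equation}\label{model}
y_{ji}=\xi_{ji}+\sigma_j z_{ji},\qquad j=1,2,\quad i=1,\dots,n,
\end{equation}
where the $z_{ji}$ are independent standard normal variables and the true values $(\xi_{1i},\xi_{2i})$ lie on a line of slope $\beta$. Let $\Sph$ be the unit sphere in the $\nu$-dimensional space of vectors whose $n$ entries sum to zero. Any collinear true values can be written
\begin{equation}\label{shape}
\xi_{ji}=\mu_j+\sigma_j s_j\sqrt{\nu}\,\omega_i,\qquad \omega\in\Sph,\qquad \beta=\frac{\sigma_2s_2}{\sigma_1s_1}.
\end{equation}
I call $\omega$ the \emph{shape} of the true values. The entries of $s=(s_1,s_2)$ are signed signal-to-noise ratios. Scaling coefficients by the sample standard deviation of the regressor is the convention of \citet{zellner}; Corollary~\ref{fixed} uses a population scale instead.

The prior is
\begin{equation}\label{prior}
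\mathrm{d}\mu_1\dx{\mu_2}\,\frac{\mathrm{d}\sigma_1}{\sigma_1}\,\frac{\mathrm{d}\sigma_2}{\sigma_2}\;p(s)\dx{s}\;\Lambda_n(\mathrm{d}\omega).
\end{equation}
It is invariant under separate changes of origin and unit in the two coordinates. The following assumptions hold throughout.
\begin{itemize}
\item The probability density $p$ is fixed, continuous and positive, and $(1+\abs{s})^2p(s)$ is bounded. It need not be symmetric.
\item The probability distribution $\Lambda_n$ on $\Sph$ is exchangeable. It may depend on $n$ in any way.
\end{itemize}
Normal true values correspond to uniform $\Lambda_n$. A prior $\Pi$ on distributions $G$ \emph{induces} $\Lambda_n$ as follows: draw $G$ from $\Pi$, draw $\eta_1,\dots,\eta_n$ independently from $G$, condition on their not all being equal, and center and normalize the vector $\eta$.

An admissible choice of $p$ is the bivariate Cauchy density
\begin{equation}\label{cauchy}
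p(s)=(2\pi)^{-1}(1+\abs{s}^2)^{-3/2}.
\end{equation}
In fact, Leonard's limiting prior for the finite-dimensional parameters takes this form when $s$ is defined by the population standard deviation, apart from a bounded factor $\abs{\tilde\beta}/(1+\tilde\beta^2)$ with $\tilde\beta=\beta/l$.

I say that the posterior \emph{concentrates around} statistics $b_n$ if $P(\abs{\beta-b_n}>\eps\mid y)\to0$ in probability for every $\eps>0$.

\section{The posterior distribution}\label{posterior}

Let $x_j\in\Sph$ be the centered and normalized vector of observations on coordinate $j$, so that $r=\ip{x_1}{x_2}$. Put
\[
v_j=S_{jj}^{1/2}/\sigma_j,\qquad a_j=s_j/v_j,\qquad c_j=s_jv_j,\qquad w=c_1x_1+c_2x_2,\qquad k=\abs{w}.
\]
Then $\beta/l=a_2/a_1$ and $k^2=c_1^2+c_2^2+2rc_1c_2$. Integrating out $\mu_1$, $\mu_2$ and $\omega$ leaves
\begin{equation}\label{post}
p(v,s\mid y)\propto p(s)\,Z(w)\prod_{j=1}^2v_j^{\nu-1}e^{-\nu(v_j^2+s_j^2)/2},
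\qquad Z(w)=\int e^{\nu\ip{w}{\omega}}\Lambda_n(\mathrm{d}\omega).
\end{equation}
For uniform $\Lambda_n$, write $Z_0(k)$ for $Z(w)$ and $Q$ for the posterior distribution of $(v,s)$. The distribution $Q$ depends on the data only through $r$. Every other posterior is a reweighting of it:
\begin{equation}\label{reweight}
P(U\mid y)=\frac{\int_UL(w)\dx{Q}}{\int L(w)\dx{Q}},\qquad L(w)=\frac{Z(w)}{Z_0(\abs{w})}.
\end{equation}

The parameters that reproduce $S$ exactly form the \emph{ridge}
\[
\mathcal{R}_r=\{(v,s):v_1^2=1+s_1^2,\ v_2^2=1+s_2^2,\ a_1a_2=r\}.
\]
Along it $\beta$ traverses the OLS interval. For $r>0$, substitution and the inequality of arithmetic and geometric means give, on the ridge,
\begin{equation}\label{ridge}
k^2=\abs{s}^2(1+\abs{s}^2),\qquad
\abs{s}^2=\sum_{m\ge1}(a_1^{2m}+a_2^{2m})\ge\frac{2r}{1-r}.
\end{equation}
Thus $k\ge k_*(r)=\{2r(1+r)\}^{1/2}/(1-r)$, with equality only at $\beta=l$. Of all lines that reproduce the covariance matrix, the geometric mean line has the weakest total signal. It therefore exposes the least of any nonnormality in the true values, and this is the source of the first result.

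\begin{theorem}\label{universal}
Under the assumptions of Section~\ref{problem}, for every $\eps>0$,
\[
1/P(\abs{\beta-\bgm}\le\eps\mid y)=O_P(1).
\]
In particular, if the posterior concentrates around $b_n$, then $b_n\to\bgm$ in probability.
\end{theorem}

Whether it concentrates depends on a function of one variable. For $x$ uniform on $\Sph$, define
\[
F_n(k)=-\E\log L(kx).
\]
The function $x\mapsto L(kx)$ is a probability density on $\Sph$, that of $\Lambda_n$ blurred by a von Mises--Fisher kernel. Hence $F_n(k)$ is the Kullback--Leibler divergence between the shape of a normal sample and the blurred prior. Appendix~2 shows that it is nondecreasing in $k$.

\begin{theorem}\label{criterion}
Under the assumptions of Section~\ref{problem}, suppose that
\begin{equation}\label{growth}
F_n(k')-F_n(k)\to\infty\quad\text{for all }0<k<k'.
\end{equation}
Then the posterior concentrates around $\bgm$. Conversely, if $F_n(k)=o(n)$ for every $k$ and \eqref{growth} fails, there is an open interval of values of $\rho$ for which the posterior does not concentrate around any statistics.
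\end{theorem}

It remains to find priors that satisfy \eqref{growth}. Given $\Pi$, consider triples $\vartheta=(\mu,\tau,G)$ with $\tau>0$, under the measure
\[
\mm(\mathrm{d}\vartheta)=\tau^{-1}\dx{\mu}\dx{\tau}\,\Pi(\mathrm{d}G).
\]
Let $G_\vartheta$ be the distribution of $\mu+\tau\eta$ when $\eta\sim G$. Let $V_\eps$ be the set on which $G_\vartheta$ is within Kolmogorov distance $\eps$ of the standard normal distribution $\Phi$, and put $V=V_{1/100}$. For a bounded function $g$, the \emph{tilt} $G^g$ is the probability distribution proportional to $e^g\dx{G}$. The two conditions on $\Pi$ are as follows.
\begin{itemize}
\item[(S)] $\mm(V_\eps)>0$ for every $\eps>0$.
\item[(T)] For each smooth, compactly supported $h$, put $g(\eta)=n^{-1/2}h(\mu+\tau\eta)$. The laws of $G^{g}$ and $G^{-g}$ under $\Pi$ have densities $J_+$ and $J_-$ with respect to $\Pi$, measurable in $\vartheta$, and
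\[
\mm(V\cap\{J_+J_-<1/2\})\le Ce^{-n/C}
\]
for some constant $C$ depending on $h$.
\end{itemize}
Condition (S) says that the prior supports normal shapes. Condition (T) says that it has no sharp peaks along small tilts.

\begin{theorem}\label{collapse}
Under the assumptions of Section~\ref{problem}, if $\Lambda_n$ is induced by a prior satisfying (S) and (T), then \eqref{growth} holds and the posterior concentrates around $\bgm$.
\end{theorem}

The conclusion persists for a single prior that makes no reference to $n$. Let $\iota(G)$ be the interquartile range of $G$ divided by that of $\Phi$, with $\iota(G)=1$ if the range is zero.

\begin{corollary}\label{fixed}
Let $\Pi$ satisfy (S) and (T). Replace \eqref{shape} by $\xi_{ji}=\mu_j+\sigma_js_j'\eta_i/\iota(G)$, where $G\sim\Pi$, the $\eta_i$ are a sample from $G$, and $s'$ independently has density \eqref{cauchy}. With the same data and the same prior on $(\mu_j,\sigma_j)$, the posterior concentrates around $\bgm$.
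\end{corollary}

Appendices 1--3 prove Theorems~\ref{universal} and~\ref{criterion}. The main obstacle is that different slopes probe different projections of the data, so the monotonicity of $F_n$ must be shown to outweigh the random variation of $L$. This is done by a maximum principle and a differential identity, both valid for every $\Lambda_n$. Appendix~4 proves Theorem~\ref{collapse}, and Appendix~5 proves the corollary.

\section{Examples}

\subsection{Dirichlet process}

Let $\Pi$ be a Dirichlet process with precision $\alpha_0$ and a base distribution $G_0$ whose support contains an interval. Its weak support contains every distribution on that interval \citep{ferguson}, including truncated normal distributions of arbitrarily small variance. Hence (S) holds.

The process is quasi-invariant under bounded tilts, a property inherited from the gamma process \citep{tsilevich}:
\[
J_\mp=\exp\Bigl(\pm\alpha_0\int g\dx{G_0}\Bigr)\Bigl(\int e^{\pm g}\dx{G}\Bigr)^{-\alpha_0}.
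\]
For step functions this is a change of variables in the Dirichlet density, and uniform approximation gives the general case. Hoeffding's lemma yields $J_+J_-\ge\exp(-\alpha_0\sup h^2/n)$, so (T) holds.

A gamma prior on $\alpha_0$ does not change the outcome when $G_0$ is nonatomic. In that case $G$ determines $\alpha_0$ \citep{korwar}, so the same formula applies. The exceptional set requires $\alpha_0>n/C$, which has exponentially small probability, and the sections of $V$ have bounded measure (Appendix~4).

\subsection{Logistic Brownian motion}

Discreteness is not the cause of the collapse. Let $G$ have density proportional to $e^{B(\eta)}$ on $[0,1]$, where $B$ is Brownian motion, a logistic Gaussian prior of the kind studied by \citet{lenk}. Its support contains every positive continuous density, so (S) holds. The Cameron--Martin formula gives
\[
J_+J_-=\exp\Bigl(-\int_0^1g'^2\Bigr)\ge\exp\Bigl(-\frac{\tau}{n}\int h'^2\Bigr),
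\]
so the exceptional set requires $\tau>n/C$.

On $V$, the support $[\mu,\mu+\tau]$ of $G_\vartheta$ contains $[0,2]$, and $G_\vartheta[0,1]\ge2G_\vartheta[1,2]$. Thus $-\tau\le\mu\le0$, and $B$ oscillates by at least $\log2$ on a specified interval of length $2/\tau$. This has probability at most $Ce^{-\tau/C}$. Integration over $\mu$ and over $\tau>n/C$ proves (T).

\subsection{Coverage probability}

Suppose that the data come from \eqref{model} with normal true values of variance $\tau^2$ in the first coordinate. Then $\bgm^2=(\beta^2\tau^2+\sigma_2^2)/(\tau^2+\sigma_1^2)$, and $\bgm=\beta$ exactly when $\sigma_2/\sigma_1=\abs{\beta}$. Under Theorem~\ref{collapse}, equal-tailed and shortest posterior intervals of any fixed level shrink to $\bgm$. For every other ratio of error variances, their coverage tends to zero.

In the simulation setting $\beta=\tau=\sigma_1=1$, $\sigma_2=0.05$ of \citet{leonard}, the posterior becomes certain that the slope is about $0.71$. In a method comparison study with normal true values, two methods that measure the same quantity with unequal precision are found to differ by a proportional bias, with posterior probability tending to one.

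\subsection{An atom at the normal model}

Suppose that $\Lambda_n$ is a mixture giving fixed weight $\pi_0>0$ to the uniform distribution. Then $L\ge\pi_0$, while $\E\int L\dx{Q}=1$. By \eqref{reweight} and Lemma~\ref{normal} below, every open subinterval of the population OLS interval keeps posterior mass bounded away from zero in probability. The posterior does not concentrate, whatever the other component may be.

\section{Discussion}

A narrow posterior interval is not by itself evidence that nonnormality has identified the slope. A nonparametric prior must spend probability to make many features of the true values look normal. The weaker the signal, the fewer features the data resolve and the smaller the cost. Under (S) and (T), the difference in cost between two signal strengths is unbounded, and it overwhelms the fixed density $p$. Having the normal distribution in the support of the prior is therefore not enough to preserve the uncertainty described by \citet{lindley} and \citet{leonard}. Giving it positive probability is enough.

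Exact normality of the data is not essential. Theorems~\ref{universal} and~\ref{collapse} assert tightness and convergence in probability, so they also hold along contiguous sequences of sampling distributions. These include sequences with slightly nonnormal true values, for which the slope is identified at every $n$.

The proofs give no rate of collapse, and they do not say how pronounced it is at practical sample sizes. They assume normal errors in the analyst's model and do not cover priors tied to the units of measurement. Priors built from mixtures of normal components fall under Theorems~\ref{universal} and~\ref{criterion}, but I have not determined in general which of them satisfy \eqref{growth}.

\appendix
\section*{Appendices}

Reflecting the second coordinate if necessary, assume $\rho>0$, and write $k_*=k_*(\rho)$. The letter $C$ denotes positive constants independent of $n$, and $\asymp$ denotes equality up to such factors. The sample size is large, and $r$ may be restricted to a small neighborhood of $\rho$. The law of the centered data is invariant under orthogonal maps of the $\nu$-dimensional space. Given $S$, therefore, $(x_1,x_2)$ is a uniformly rotated pair with inner product $r$.

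\subsection*{Appendix 1: The normal model}

\begin{lemma}\label{normal}
If an open set $U$ meets $\mathcal{R}_\rho$, then $1/Q(U)=O_P(1)$. If $k_1<k_*$, then $Q(k\le k_1)=O_P(e^{-n/C})$.
\end{lemma}

\begin{proof}
Consider an auxiliary experiment. Draw $s$ from $p$, draw $\omega$ uniformly, and write $s_j\omega+z_j/\sqrt\nu=v_jx_j$, where $z_1,z_2$ are standard normal vectors in the $\nu$-dimensional space. Polar coordinates show that $Q$ is the conditional law of $(v,s)$ given $r$. Let $m(r)$ be the density of $r$ in this experiment. The inner product of independent uniform directions has density $\asymp\sqrt\nu(1-r^2)^{(\nu-3)/2}$, and $\int_0^\infty v^{\nu-1}e^{-\nu v^2/2}\dx{v}\asymp\nu^{-1/2}e^{-\nu/2}$. Hence
\begin{equation}\label{mq}
m(r)Q(U)\asymp\nu^{3/2}e^{\nu}(1-r^2)^{\nu/2}\int_Up(s)Z_0(k)\prod_jv_j^{\nu-1}e^{-\nu(v_j^2+s_j^2)/2}\dx{v}\dx{s}.
\end{equation}

By Laplace's method, $Z_0(k)\asymp e^{\nu\Psi(k)}$ for bounded $k$, where $\Psi(k)=\max_t\{kt+\frac12\log(1-t^2)\}$. The exponent in the integral is then $\nu$ times
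\[
\Psi(k)+\sum_j\{\log v_j-(v_j^2+s_j^2)/2\}.
\]
On $\mathcal{R}_r$, we have $\Psi(k)=\abs{s}^2-\frac12\log(1+\abs{s}^2)$ and $\Psi'(k)/k=1/(1+\abs{s}^2)$. Also $c_1+rc_2=a_1(1+\abs{s}^2)$, and likewise with the indices exchanged, so $\partial\Psi/\partial c_j=a_j$. It follows that on the ridge the displayed function has zero gradient and equals $-1-\frac12\log(1-r^2)$. A tube of radius $\nu^{-1/2}$ around an arc of $\mathcal{R}_r$ in $U$ has volume $\asymp\nu^{-3/2}$. Restricting \eqref{mq} to it gives
\begin{equation}\label{lower}
m(r)Q(U)\ge1/C.
\end{equation}

I next show that $m(r)=O_P(1)$. Put $\rho(s)=s_1s_2/\{(1+s_1^2)(1+s_2^2)\}^{1/2}$. Given $s$, the Gram matrix of the vectors $v_jx_j/(1+s_j^2)^{1/2}$ has mean with unit diagonal and off-diagonal entry $\rho(s)$. Uniformly in $s$, its entries have variance $O(1/\nu)$, and deviations of fixed size have exponentially small probability. In particular, $\E\{(r-\rho(s))^2\mid s\}\le C/\nu$.

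The prior density of $\rho(s)$ is bounded near $\rho$. Indeed, when $\abs{s_1}\ge\abs{s_2}$ and $\rho(s)$ is near $\rho$, the coordinate $s_2$ is bounded and $\abs{\partial\rho(s)/\partial s_2}\ge1/C$. The contribution to the density is thus at most $C\int(1+\abs{s_1})^{-2}\dx{s_1}$, and the other case is symmetric. Chebyshev's inequality now gives, for each $M$,
\[
\int_{\abs{r-\rho}\le M/\sqrt\nu}m(r)\dx{r}\le\int\min\Bigl\{1,\frac{C_M}{\nu(\rho(s)-\rho)^2}\Bigr\}p(s)\dx{s}=O(\nu^{-1/2}).
\]
The true sampling density of $r$ is $O(\sqrt\nu)$ near $\rho$, and $\sqrt\nu(r-\rho)=O_P(1)$. Markov's inequality gives $m(r)=O_P(1)$, which proves the first claim.

If the Gram matrix is close to its mean and $r$ is close to $\rho$, then $k$ is within a factor close to one of $\abs{s}(1+\abs{s}^2)^{1/2}\ge k_*(\rho(s))$, and so $k>k_1$. Thus $\int m(r)Q(k\le k_1)\dx{r}\le Ce^{-n/C}$ over a neighborhood of $\rho$. By \eqref{lower}, the true density of $r$ there is at most $C\sqrt\nu\,m(r)$. The second claim follows.
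\end{proof}

\subsection*{Appendix 2: A maximum principle}

Let $e_1,e_2$ be the Gram--Schmidt frame of $x_1,x_2$, and put $x_\theta=e_1\cos\theta+e_2\sin\theta$. The frame is uniform and independent of $r$. Below, $q$ and $q^\pm$ are probability measures on points $w=kx_\theta$. They may be random and depend on $n$, provided that as measures on $(k,\theta)$ they are independent of the frame.

\begin{lemma}\label{compare}
Fix $0<k_0<k_1<k_2<k_3$.
\begin{itemize}
\item[(a)] If $q^-$ is carried by $\{k\le k_0\}$ and $q^+$ by $\{k\ge k_3\}$, then
\[
\int L\dx{q^+}\Big/\int L\dx{q^-}=O_P\bigl(e^{-\{F_n(k_2)-F_n(k_1)\}/2}\bigr).
\]
\item[(b)] Suppose that $F_n(k_3)-F_n(k_0)$ is bounded. If $q$ is carried by $\{k\ge k_1\}$, then $\int L\dx{q}=O_P(e^{-F_n(k_0)})$. If $q$ is carried by $\{k\le k_2\}$, then $1/\int L\dx{q}=O_P(e^{F_n(k_0)})$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Reduction to circles.} I use the representation of the von Mises--Fisher law as an exit law of Brownian motion with drift \citep{kent,pitman}. Let $0<k'<k$. Start a Brownian motion with drift $\nu\omega$ at the origin. Let $k'x'$ and $kx$ be its first points on the spheres of radii $k'$ and $k$, the latter reached at time $\zeta$. Relative to zero drift, the stopped path has density $\exp(\nu k\ip{\omega}{x}-\nu^2\zeta/2)$.

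The factor involving $\zeta$ is rotation invariant. Hence $x$ has density $e^{\nu k\ip{\omega}{x}}/Z_0(k)$, and the same holds for $x'$ with $k'$. Moreover, the conditional law of $x'$ given $x$ does not involve $\omega$: it moves $x$ through an independent angle $\Theta$ in a uniform direction. Averaging over $\Lambda_n$ shows that this kernel carries the density $L(k\,\cdot)$ to $L(k'\,\cdot)$. Applying that fact to the function $1/L(k'\,\cdot)$ gives, for each $\theta$,
\[
\E\frac{L(kx_\theta)}{L(k'x_{\theta+\Theta})}=\E\frac{L(kx_{\theta-\Theta})}{L(k'x_\theta)}=1 .
\]
Let $L^{\max}(k)$ and $L^{\min}(k)$ be the extremes of $L(kx_\theta)$ over $\theta$. If $q^+$ is carried by $\{k\ge k_+\}$ and $q^-$ by $\{k\le k_-\}$, it follows that
\begin{equation}\label{maxprin}
\E\frac{\int L\dx{q^+}}{L^{\max}(k_+)}\le1,\qquad
\E\frac{L^{\min}(k_-)}{\int L\dx{q^-}}\le\E\int\frac{L^{\min}(k_-)}{L}\dx{q^-}\le1 .
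\end{equation}

\emph{Variation on a circle.} Put $f=\log L$ and $j(k)=k^2\E\abs{\nabla f(kx)}^2/(\nu-1)$. The Poincar\'e inequality on $\Sph$, whose spectral gap is $\nu-1$, gives $\Var f(kx)\le j(k)$. Given $x_\theta$, its derivative in $\theta$ is a uniform tangent direction, so also $\E\{\partial_\theta f(kx_\theta)\}^2\le j(k)$. Therefore
\begin{equation}\label{osc}
\E\max_\theta\abs{f(kx_\theta)+F_n(k)}\le(1+2\pi)\,j(k)^{1/2}.
\end{equation}
Since $\abs{\nabla f}\le2\nu$, we have the crude bounds $j(k)\le8\nu k^2$ and $F_n(k)\le2\nu k$.

\emph{The mean controls the variation.} Both $Z$ and $Z_0$ solve $\Delta Z=\nu^2Z$ as functions of $w$. Hence $\Delta f+2\ip{\nabla\log Z_0}{\nabla f}+\abs{\nabla f}^2=0$. Averaging over the sphere of radius $k$ gives
\begin{equation}\label{ode}
F_n''+\Bigl(\frac{\nu-1}{k}+\frac{2Z_0'}{Z_0}\Bigr)F_n'=\frac{(\nu-1)j}{k^2}.
\end{equation}
The integrating factor $k^{\nu-1}Z_0^2$ shows that $F_n'\ge0$. Let $I\subset[k_0,k_3]$ be an interval of length $\abs{I}\ge1/\nu$, and write $F_n[I]$ for the increment of $F_n$ over it. Multiply \eqref{ode} by the tent function of height one on $I$, integrate the first term by parts, and use $Z_0'/Z_0\le\nu$. The result is
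\begin{equation}\label{goodradius}
\min_Ij\le CF_n[I]/\abs{I}.
\end{equation}

In case (b), this supplies radii $k_+\in[k_0,k_1]$ and $k_-\in[k_2,k_3]$ at which $j$ is bounded. Then \eqref{maxprin} and \eqref{osc} prove both claims.

For (a), I choose the radii as in Borel's growth lemma. Put $\delta=\min(k_1-k_0,k_3-k_2)$ and, for $m\ge0$,
\[
I_m=[k_1-\delta(1-2^{-m}),\,k_2+\delta(1-2^{-m})],\qquad D_m=2+F_n[I_m].
\]
As $D_m\le C\nu$, there is a first $m$ with $D_{m+1}\le D_m^{3/2}$. For this $m$ we have $D_m\ge2^{(3/2)^m}$, so $2^m\le CD_m^{1/10}\le C\nu^{1/10}$. Thus \eqref{goodradius} applies to the two pieces of $I_{m+1}\setminus I_m$. It gives radii $k_-$ and $k_+$ on either side of $I_m$ with
\[
j(k_\pm)\le C2^mD_{m+1}\le CD_m^{8/5}.
\]
By \eqref{osc}, there is a variable $Y\ge0$ with $\E Y\le C$ such that
\[
\log\frac{L^{\max}(k_+)}{L^{\min}(k_-)}\le2-D_m+YD_m^{4/5}\le2-D_m/2+CY^5 .
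\]
Since $D_m\ge F_n(k_2)-F_n(k_1)$, \eqref{maxprin} completes the proof.
\end{proof}

\subsection*{Appendix 3: Selection of the geometric mean}

Lemma~\ref{compare} moves the posterior toward small $k$, possibly off the ridge. The next lemma shows that the slope is then still the geometric mean.

\begin{lemma}\label{inner}
For each $\eps>0$, there is a $\delta>0$ such that
\[
P(k\le k_*+\delta,\ \abs{\beta/l-1}>\eps\mid y)\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Change variables from $(v,s)$ to $(v,c)$ in \eqref{post}. Given $c$, the factor $Z$ is constant. The function $\log v_j-(v_j^2+c_j^2/v_j^2)/2$ has second derivative at most $-1$ in $v_j$, and it is maximal where $v_j^2=1+s_j^2$. Call its maximum $-\frac12-\kappa(c_j)$. Then $\kappa$ is smooth and even, $\kappa(0)=0$, and $\kappa'(c_j)$ is the number $a_j\in(-1,1)$ with $c_j=a_j/(1-a_j^2)$.

By Laplace's method, on any fixed bounded set the posterior density of $c$ is, up to bounded factors, proportional to
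\begin{equation}\label{cpost}
e^{-\nu K(c)}Z(w),\qquad K(c)=\kappa(c_1)+\kappa(c_2).
\end{equation}
Given $c$, the variable $v$ concentrates at the maximizer, uniformly on that set. Since $\beta/l=(c_2/c_1)(v_1/v_2)^2$, it suffices to find, for each $\eps$, a $\delta$ for which
\[
\mathcal{B}=\{c:k\le k_*+\delta,\ \abs{c_1-c_2}\ge\eps\abs{c}\}
\]
has vanishing posterior probability.

\emph{The diagonal is preferred.} Let $c^\circ(k)=k(2+2r)^{-1/2}(1,1)$. On an ellipse of constant $k$, the Lagrange condition for $K$ is $a_1(c_2+rc_1)=a_2(c_1+rc_2)$. It is equivalent to
\[
(a_1a_2-r)(a_1^2-a_2^2)=0 .
\]
Points with $a_1=-a_2$ have larger $K$ than $c^\circ(k)$. Points with $a_1a_2=r$ and $a_1\ne a_2$ have $k>k_*(r)$, by \eqref{ridge}. For $0<k\le k_*(r)$, the only minimizers are therefore $\pm c^\circ(k)$.

As a function of $r$, $k$ and the direction of $c$, the ratio $\{K(c)-K(c^\circ(k))\}/k^2$ extends continuously to $k=0$. Its value there is positive off the diagonal, because $K(c)\sim\abs{c}^2/2$ and $k^2=(1+r)\abs{c}^2-r(c_1-c_2)^2$. By compactness, there are $\delta,\gamma>0$ such that, for $r$ near $\rho$,
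\begin{equation}\label{gap}
K(c)\ge K(c^\circ(k))+4\gamma k^2\quad\text{on }\mathcal{B}.
\end{equation}

\emph{The region $k\ge M/\sqrt\nu$.} Fix $t>1$, put $k_i=t^iM/\sqrt\nu$, and let $\mathcal{B}_i=\mathcal{B}\cap\{k_i\le k<tk_i\}$ for $i\ge0$. Compare each nonempty $\mathcal{B}_i$ with the disc $\mathcal{C}_i$ of radius $(t-1)k_i/2$ about $c^\circ(t^3k_i)$. On $\mathcal{C}_i$ we have $k\ge t^2k_i$. Because $\abs{\nabla K}\le\abs{c}$, taking $t$ close to one also ensures that $K\le K(c^\circ(k_i))+\gamma k_i^2$ there.

The function $H(k)=\E\log Z(kx)$ is convex and even, hence nondecreasing for $k\ge0$. Also $\Var\log Z(kx)\le8\nu k^2$. The disc $\abs{w}\le tk_i$ lies in a regular polygon with vertices on $\abs{w}=t^2k_i$, and the number of vertices depends only on $t$. The convex function $\log Z$ attains its maximum over the polygon at a vertex. By Chebyshev's inequality, except with probability $C/(\nu k_i^2)$,
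\[
\sup_{\mathcal{B}_i}\log Z\le H(t^2k_i)+\gamma\nu k_i^2,\qquad
\frac{1}{\operatorname{area}\mathcal{C}_i}\int_{\mathcal{C}_i}\log Z\dx{c}\ge H(t^2k_i)-\gamma\nu k_i^2 .
\]
Jensen's inequality, \eqref{cpost} and \eqref{gap} then give $P(\mathcal{B}_i\mid y)\le Ce^{-\gamma\nu k_i^2}P(\mathcal{C}_i\mid y)$. Since $\nu k_i^2=M^2t^{2i}$, both these bounds and the exceptional probabilities have sums that tend to zero as $M\to\infty$, uniformly in $n$.

\emph{The region $k<M/\sqrt\nu$.} Exchangeability implies that independent draws $\omega,\omega'$ from $\Lambda_n$ satisfy $\E\ip{\omega}{\omega'}^2=1/\nu$. Also $Z_0(u/\sqrt\nu)\to e^{u^2/2}$ locally uniformly. Hence, uniformly for bounded $\sqrt\nu\,k$,
\[
\E L(kx)=1,\qquad \E L(kx)^2=\E Z_0(k\abs{\omega+\omega'})/Z_0(k)^2\to1 .
\]
In the variable $b=\sqrt\nu\,c$, the integral of \eqref{cpost} over $\{k<M/\sqrt\nu\}$ therefore converges in probability to the integral of $e^{\rho b_1b_2}$ over $\{\abs{b}^2+2\rho b_1b_2<M^2\}$. This limit diverges as $M\to\infty$. Comparing a fixed $M$ with an arbitrarily large one shows that $P(k<M/\sqrt\nu\mid y)\to0$.
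\end{proof}

\begin{proof}[Proof of Theorems~\ref{universal} and~\ref{criterion}]
Take $\delta$ from Lemma~\ref{inner}, and choose $k_*<k_0<k_1<k_2<k_3=k_*+\delta$. By Lemma~\ref{normal}, $1/Q(k\le k_0)=O_P(1)$. Apply Lemma~\ref{compare}(a) to the normalized restrictions of $Q$. With \eqref{reweight}, this gives
\[
\frac{P(k\ge k_3\mid y)}{P(k\le k_0\mid y)}=O_P\bigl(e^{-\{F_n(k_2)-F_n(k_1)\}/2}\bigr).
\]
Thus $P(k\le k_3\mid y)$ is always bounded away from zero in probability, and it tends to one under \eqref{growth}. Lemma~\ref{inner} and the convergence $l\to\bgm$ prove Theorem~\ref{universal} and the first part of Theorem~\ref{criterion}.

For the converse, pass to a subsequence on which some increment $F_n(k_3)-F_n(k_0)$ is bounded. The function $k_*(\cdot)$ increases continuously from $0$ to $\infty$, so an open interval of values of $\rho$ has $k_0<k_*<k_3$. Choose $k_0<k_1<k_*<k_2<k_3$. Since $\E(L\mid r)=1$, Lemma~\ref{normal} shows that $\{k\le k_1\}$ contributes $O_P(e^{-n/C})$ to $\int L\dx{Q}$. Lemma~\ref{compare}(b) and $F_n(k_0)=o(n)$ then give $\int L\dx{Q}=O_P(e^{-F_n(k_0)})$.

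Let $U$ be a small neighborhood of a point of $\mathcal{R}_\rho$ with $k_*<k<k_2$. Lemmas~\ref{normal} and~\ref{compare}(b) give $1/P(U\mid y)=O_P(1)$. On $U$, the ratio $\beta/l$ is bounded away from one. The posterior does not concentrate around $\bgm$, and by Theorem~\ref{universal} it cannot concentrate elsewhere.
\end{proof}

\subsection*{Appendix 4: Nonparametric priors}

This appendix proves Theorem~\ref{collapse}. Suppose that $F_n(k_3)-F_n(k_0)$ is bounded along a subsequence, for some $0<k_0<k_3$. I compare the marginal likelihoods of univariate normal samples at two noise levels. Boundedness makes them comparable, whereas (T) makes their ratio vanish.

Choose $0<\lambda<\lambda'<1$ so that $\sqrt\lambda/(1-\lambda)$ and $\sqrt{\lambda'}/(1-\lambda')$ lie in $(k_0,k_3)$. Let $T'$ be a standard normal sample of size $n$. Obtain a second standard normal sample $T$ by multiplying $T'$ by $(\lambda/\lambda')^{1/2}$ and adding independent normal noise of variance $1-\lambda/\lambda'$.

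Under the working model $P_\vartheta$, draw $\xi_i$ from $G_\vartheta$, set $T_i'=\sqrt{\lambda'}\,\xi_i+\sqrt{1-\lambda'}\,z_i$, and obtain $T$ from $T'$ in the same way. Then $T_i$ is $\sqrt\lambda\,\xi_i$ plus normal noise of variance $1-\lambda$. Let $\ell(\vartheta)$ and $\ell'(\vartheta)$ be the likelihood ratios of $T$ and $T'$ against the standard normal law, and put
\[
N=\int_V\ell\dx{\mm},\qquad N'=\int_V\ell'\dx{\mm}.
\]
The measure $\mm(V)$ is finite. On $V$, the quartiles $u_1<u_3$ of $G_\vartheta$ lie in fixed, bounded, separated intervals, and $\tau^{-1}\dx{\mu}\dx{\tau}=\mathrm{d}u_1\dx{u_3}/(u_3-u_1)$. The sections of $V$ at fixed $G$ therefore have uniformly bounded measure.

\medskip\noindent\emph{Step 1: Localization.}
As $G_\vartheta\to\Phi$, the density of $T_i$ converges pointwise to the normal density, and its logarithm is bounded in absolute value by $C(1+T_i^2)$. The Kullback--Leibler divergence from the normal law thus tends to zero. By (S) and the evidence bound of \citet{schwartz}, which follows from Jensen's inequality and the law of large numbers,
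\begin{equation}\label{evidence}
N\ge e^{-o_P(n)}.
\end{equation}

Fix small $\eps,\delta>0$, and let $W=\{\xi:\abs{\bar\xi}\le\delta,\ \abs{\sd(\xi)-1}\le\delta\}$. Write $\ell(\vartheta)$ as an integral over $\xi$. Let $N_W$ be the integral of $\ell$ over \emph{all} $\vartheta$, with $\xi$ restricted to $W$. I claim that
\begin{equation}\label{localize}
N_W-\int_{V_\eps}\ell\dx{\mm}=O_P(e^{-n/C}).
\end{equation}

Let $\mathcal{E}$ be the event that the empirical distribution function, mean and standard deviation of $T$ are within $\delta'$ of those of $\Phi$. Its probability tends to one. For small enough $\delta'$, its conditional probability given $\xi$ in the working model is at most $Ce^{-n/C}$ in each of two cases.
\begin{itemize}
\item The vector $\xi$ is outside $W$. The mean and standard deviation of $T$ then have Gaussian concentration about $\sqrt\lambda\,\bar\xi$ and $\{\lambda\sd(\xi)^2+1-\lambda\}^{1/2}$.
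\item The empirical distribution of $\xi$ is farther than $\eps/2$ from $\Phi$. By L\'evy's continuity theorem, the expected empirical distribution of $T$ is then bounded away from $\Phi$, and Hoeffding's inequality applies.
\end{itemize}
The first case shows that $\{\vartheta\in V_\eps,\ \xi\notin W\}$ has exponentially small expected contribution on $\mathcal{E}$.

For $\{\vartheta\notin V_\eps,\ \xi\in W\}$, write $\xi_i=\mu+\tau\eta_i$. For every nonconstant $\eta$, the pairs $(\mu,\tau)$ with $\xi\in W$ have the same finite measure. Either the second case applies, or the empirical distribution of $\eta$ is farther than $\eps/2$ from $G$. The latter event does not involve $(\mu,\tau)$, and the Dvoretzky--Kiefer--Wolfowitz inequality bounds its probability by $Ce^{-n\eps^2/2}$. This proves \eqref{localize}, for every $\eps\le1/100$. By \eqref{evidence}, the quantities $N$, $N_W$ and $\int_{V_\eps}\ell\dx{\mm}$ have ratios tending to one.

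\medskip\noindent\emph{Step 2: $N/N'=O_P(1)$.}
In the integral $N_W$, the mean and standard deviation of $\xi$ have measure $\tau^{-1}\dx{\mu}\dx{\tau}$, independently of its shape $\omega\sim\Lambda_n$. If $x$ is the shape of $T$, the integrand depends on $\omega$ only through $e^{\nu k\ip{x}{\omega}}$, where
\[
k=\frac{\sqrt\lambda}{1-\lambda}\sd(T)\sd(\xi).
\]
Consequently
\begin{equation}\label{factor}
N_W=\Pr(\eta\text{ is nonconstant})\;N_W^0\int L(kx)\,q(\mathrm{d}k).
\end{equation}
Here $N_W^0$ is the value of $N_W$ when $\Pi$ is the point mass at $\Phi$. The probability measure $q$ depends only on the mean and standard deviation of $T$, which are independent of $x$.

The first factor is bounded below, by (S). Step~1 did not use (T), so it applies to the point mass at $\Phi$. It shows that $N_W^0$ is asymptotically the marginal likelihood ratio of a regular two-parameter normal model. Thus $\log(nN_W^0)=O_P(1)$. For small $\delta$, with probability tending to one, $q$ is carried by a fixed compact subinterval of $(k_0,k_3)$. Lemma~\ref{compare}(b) gives
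\[
\log(nN)=-F_n(k_0)+O_P(1).
\]
The same argument applies to $N'$, so $N/N'=O_P(1)$.

\medskip\noindent\emph{Step 3: A tilt that $T$ can hardly detect.}
Fix an integer $M$. For functions $h$ and $\psi$ bounded by one, define, at $G_\vartheta=\Phi$,
\[
A=\E\Cov\{\psi(T_1'),h(\xi_1)\mid T_1\},\qquad D=\Var\E\{h(\xi_1)\mid T_1\}.
\]
Take $h(\xi)=\cos(m\xi)$ and $\psi(u)=\cos(m\sqrt{\lambda'}\,u)$. Then
\[
\E(h\mid T_1')=e^{-(1-\lambda')m^2/2}\psi(T_1'),\qquad \abs{\E(h\mid T_1)}\le e^{-(1-\lambda)m^2/2}.
\]
As $m\to\infty$, it follows that $A\sim\frac12e^{-(1-\lambda')m^2/2}$ and $D\le e^{-(1-\lambda)m^2}$, so $D/A^2\to0$. Fix a large $m$, and multiply $h$ by a sufficiently wide smooth cutoff. This gives a compactly supported $h$ with $A>0$ and $D<A^2/(81M^4)$.

Let $\vartheta^t$ be obtained from $\vartheta$ by tilting $G$ with $th(\mu+\tau\,\cdot)$, and put
\[
U(\vartheta)=\frac1n\sum_i\E_\vartheta\{\psi(T_i')\mid T_i\}-\int\psi\dx{\Phi}.
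\]
Differentiation gives
\begin{align*}
\partial_tU(\vartheta^t)&=\frac1n\sum_i\Cov_{\vartheta^t}\{\psi(T_i'),h(\xi_i)\mid T_i\},\\
\frac1n\partial_t^2\log\ell(\vartheta^t)&=\frac1n\sum_i\Var_{\vartheta^t}\{h(\xi_i)\mid T_i\}-\Var_{\vartheta^t}h(\xi_1).
\end{align*}
At the normal distribution, these averages tend to $A$ and $-D$. The conditional moments are bounded, and they converge locally uniformly in $T_i$ as $G_{\vartheta^t}\to\Phi$. Hence there is an $\eps\le1/200$ such that, with probability tending to one,
\begin{equation}\label{derivs}
\partial_tU(\vartheta^t)\ge A/2,\qquad \partial_t^2\log\ell(\vartheta^t)\ge-\frac{nA^2}{81M^4}\qquad\text{whenever }\vartheta^t\in V_{2\eps}.
\end{equation}
For large $n$, tilts with $t=O(n^{-1/2})$ map $V_\eps$ into $V_{2\eps}$.

\medskip\noindent\emph{Step 4: $N'/N\to0$.}
Shifting the prior along a tilt is a standard device in semiparametric Bayesian theory \citep{castillo}. Here opposite shifts are paired, which cancels the first derivative of the log likelihood.

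Put $t_i=9Mi/(A\sqrt n)$ for $i=1,\dots,M$. Let $\mathcal{B}$ be the set of $\vartheta\in V_\eps$ with $\abs{U(\vartheta)}\le2M/\sqrt n$, less the exceptional sets in (T) for these $M$ tilts. The removed sets contribute $O_P(e^{-n/C})$ to $N$, because $\E\ell=1$.

By \eqref{derivs}, a shift of at least $t_1$ changes $U$ by more than $4M/\sqrt n$. The $2M$ images of $\mathcal{B}$ under the tilts $\pm t_i$ are therefore disjoint subsets of $V$. Also by \eqref{derivs}, $\ell(\vartheta^{t_i})\ell(\vartheta^{-t_i})\ge e^{-1}\ell(\vartheta)^2$. Writing $J_\pm^{(i)}$ for the densities belonging to $t_i$, we obtain
\[
N\ge\sum_{i=1}^M\int_{\mathcal{B}}\bigl\{\ell(\vartheta^{t_i})J_-^{(i)}+\ell(\vartheta^{-t_i})J_+^{(i)}\bigr\}\dx{\mm}
\ge\frac{2M}{\sqrt{2e}}\int_{\mathcal{B}}\ell\dx{\mm}.
\]

Let $\mathcal{A}$ be the event $\abs{n^{-1}\sum_i\psi(T_i')-\int\psi\dx{\Phi}}\le M/\sqrt n$. Its probability is at least $1-M^{-2}$. The conditional law of $T$ given $T'$ does not depend on $\vartheta$, so
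\[
\E\{\ell'(\vartheta)1_{\mathcal{A}}\mid T\}=\ell(\vartheta)P_\vartheta(\mathcal{A}\mid T).
\]
Under $P_\vartheta(\cdot\mid T)$ the $T_i'$ are independent. Chebyshev's inequality gives $P_\vartheta(\mathcal{A}\mid T)\le M^{-2}$ whenever $\abs{U(\vartheta)}>2M/\sqrt n$. Together with Step~1, these bounds yield
\[
\E(N'1_{\mathcal{A}}\mid T)/N\le2/M+1/M^2+o_P(1).
\]
Since $M$ is arbitrary, $N'/N\to0$ in probability. This contradicts Step~2 and proves \eqref{growth}. Theorem~\ref{criterion} completes the proof. \qed

\subsection*{Appendix 5: A prior independent of the sample size}

First, (S) implies $F_n(k)=o(n)$ for every $k$. To see this, choose $\lambda$ with $\sqrt\lambda/(1-\lambda)>k$ and a narrow window $W$. Equations \eqref{evidence}--\eqref{factor} give $\int L\dx{q}\ge e^{-o_P(n)}$. On the other hand, \eqref{maxprin}, \eqref{osc} and the crude bound on $j$ give $\log\int L\dx{q}\le-F_n(k)+O_P(\sqrt n)$.

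Under the prior \eqref{prior}, the predictive density of $(x_1,x_2)$ divided by its true density is at least $m(r)\int L\dx{Q}/(C\sqrt\nu)$. Restrict the integral to a bounded neighborhood of a ridge point, and apply \eqref{lower}, Jensen's inequality and the bound on $\Var f$. The ratio is then seen to be at least $e^{-o_P(n)}$.

Given $(G,\eta)$, the model of Corollary~\ref{fixed} is \eqref{shape} with $s=Rs'$, where $R=\sd(\eta)/\iota(G)$. For $1/2\le R\le2$, the conditional prior density $R^{-2}p(s/R)$ is within constant factors of \eqref{cauchy}. The two unnormalized posteriors are thus comparable on this event. It remains to show that its complement is negligible in both.

Let $\mathcal{E}$ be the event that $r\ge\rho/2$ and the entries of $\sqrt\nu\,x_1$ have empirical distribution within $\delta$ of $\Phi$. Its true probability tends to one. Under either prior, for small $\delta$, the following implications hold outside a set of exponentially small predictive probability.
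\begin{itemize}
\item The inequality $r\ge\rho/2$ implies $\abs{s_1}/(1+s_1^2)^{1/2}\ge\rho/3$, by concentration of the Gram matrix in Appendix~1.
\item The event $\mathcal{E}$ then implies that the entries of $\sqrt\nu\,\omega$ have empirical distribution close to $\Phi$. This is the second case of Step~1, applied uniformly to signal fractions in $[\rho^2/9,1]$.
\item The empirical distribution of $\eta$ is close to $G$. Comparing quartiles then shows that $R$ is close to one.
\end{itemize}
Hence $\mathcal{E}\cap\{R\notin[1/2,2]\}$ has predictive probability at most $Ce^{-n/C}$ under either prior. By Markov's inequality, its contribution to either ratio of predictive to true density is $O_P(e^{-n/C})$. This is negligible against $e^{-o_P(n)}$, and Corollary~\ref{fixed} follows from Theorem~\ref{collapse}. \qed

\begin{thebibliography}{99}\small
\bibitem[Bickel and Ritov(1987)]{bickel} Bickel, P.~J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Annals of Statistics} 15, 513--540.
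\bibitem[Castillo and Rousseau(2015)]{castillo} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics} 43, 2353--2383.
\bibitem[Diaconis and Freedman(1986)]{diaconis} Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Annals of Statistics} 14, 1--26.
\bibitem[Ferguson(1973)]{ferguson} Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics} 1, 209--230.
\bibitem[Florens and Simoni(2021)]{florens} Florens, J.-P. and Simoni, A. (2021). Revisiting identification concepts in Bayesian analysis. arXiv:2110.09954.
\bibitem[Franssen et~al.(2024)]{franssen} Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein--von Mises theorem for semiparametric mixtures. arXiv:2412.00219.
\bibitem[Frisch(1934)]{frisch} Frisch, R. (1934). \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}. Oslo: University Institute of Economics.
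\bibitem[Kent(1978)]{kent} Kent, J. (1978). Some probabilistic properties of Bessel functions. \emph{Annals of Probability} 6, 760--770.
\bibitem[Kiefer and Wolfowitz(1956)]{kiefer} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics} 27, 887--906.
\bibitem[Korwar and Hollander(1973)]{korwar} Korwar, R.~M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Annals of Probability} 1, 705--711.
\bibitem[Lenk(1988)]{lenk} Lenk, P.~J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. \emph{Journal of the American Statistical Association} 83, 509--516.
\bibitem[Leonard(2011)]{leonard} Leonard, D. (2011). Estimating a bivariate linear relationship. \emph{Bayesian Analysis} 6, 727--754.
\bibitem[Lindley and El-Sayyad(1968)]{lindley} Lindley, D.~V. and El-Sayyad, G.~M. (1968). The Bayesian estimation of a linear functional relationship. \emph{Journal of the Royal Statistical Society B} 30, 190--202.
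\bibitem[Moon and Schorfheide(2012)]{moon} Moon, H.~R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. \emph{Econometrica} 80, 755--782.
\bibitem[Pitman and Yor(1981)]{pitman} Pitman, J. and Yor, M. (1981). Bessel processes and infinitely divisible laws. In \emph{Stochastic Integrals}, Lecture Notes in Mathematics 851, 285--370. Springer.
\bibitem[Poirier(1998)]{poirier} Poirier, D.~J. (1998). Revising beliefs in nonidentified models. \emph{Econometric Theory} 14, 483--509.
\bibitem[Reiers{\o}l(1950)]{reiersol} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\bibitem[Samuelson(1942)]{samuelson} Samuelson, P.~A. (1942). A note on alternative regressions. \emph{Econometrica} 10, 80--83.
\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.
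\bibitem[Solari(1969)]{solari} Solari, M.~E. (1969). The ``maximum likelihood solution'' of the problem of estimating a linear functional relationship. \emph{Journal of the Royal Statistical Society B} 31, 372--375.
\bibitem[Tsilevich et~al.(2001)]{tsilevich} Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{Journal of Functional Analysis} 185, 274--296.
\bibitem[Warton et~al.(2006)]{warton} Warton, D.~I., Wright, I.~J., Falster, D.~S. and Westoby, M. (2006). Bivariate line-fitting methods for allometry. \emph{Biological Reviews} 81, 259--291.
\bibitem[Zellner and Siow(1980)]{zellner} Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In \emph{Bayesian Statistics}, 585--603. Valencia: University Press.
\end{thebibliography}

\end{document}
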